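# Holomorphicity in Place of Positivity: Stable Recovery of Stationary Tails of Reflected Brownian Motions from the Basic Adjoint Relationship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent solvers for reflected Brownian motions (RBMs) fit holomorphic networks to the transform version of the basic adjoint relationship (BAR) and then invert numerically. The uniqueness theorems available in general dimension do not justify this, because they concern measures, and a network need not be the transform of one. We prove that boundedness and holomorphicity suffice, in every dimension and for all stable generalized Harrison–Reiman data. If holomorphic functions are bounded by $M$ on a complex box of radius $\rho$ and have weighted BAR residual $\delta$, the error of the interior transform is $O(\delta+M\rho^{-\eta})$ for some $\eta>0$. A Liouville theorem follows: the stationary transforms span the bounded holomorphic solutions of the BAR. We also continue the workload transform to a sector wider than a half-plane and obtain an end-to-end error bound for Fixed-Talbot tail estimates. Conversely, in every dimension $d\ge3$ a bounded training domain admits infinitely many spurious exact solutions, and the error cannot decay faster than a power of $\rho$. For the standard product-form benchmarks we give explicit zero-loss solutions with the wrong mean and the wrong tail.

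## 1 Introduction

The stationary law of an RBM describes congestion in a heavily loaded network, and it rarely has a closed form. Numerical work since Dai and Harrison (1992) has therefore relied on the BAR, a linear identity between the stationary law and $d$ boundary measures (Harrison and Williams, 1987). The BAR determines the stationary law among positive measures; see Kang and Ramanan (2014), and Dai, Miyazawa and Wu (2014) for the transform version. Uniqueness among finite signed measures was a long-standing conjecture, which Lu and Zhu (2026) proved for $M$-matrix reflection.

Dai and Zhang (2026) proposed to learn the $d+1$ Laplace transforms from the BAR and to recover tails by Fixed-Talbot inversion. The Holomorphic Cauchy Networks (HCNs) of Wang (2026) build three properties of these transforms into the architecture: holomorphicity, the values at the origin, and the independence of the $k$th boundary transform from the $k$th variable. Wang shows that good approximations have small loss, and notes that the constraints do not certify a probability measure. A user needs the converse implication, that small loss forces an accurate tail.

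There is reason to doubt this converse. In two dimensions the BAR reduces to a boundary value problem on a curve (Franceschi and Raschel, 2019; Franceschi, 2026). For $d\ge3$ it relates $d$ unknown functions on a single quadric, and it is locally underdetermined. The theory for measures does not help, since a bounded holomorphic function such as $(2+\theta)^{\mathrm i}$ need not be the transform of any finite measure. There is also a gap at the inversion step: Talbot's nodes lie far outside the region where the defining integrals converge.

We show that the converse holds once the functions stay bounded on growing domains. Theorem 1 bounds the transform error by the residual plus a negative power of the domain radius, with no positivity, monotonicity or measure representation. Its limiting case is a Liouville theorem for the BAR. Theorem 2 supplies the analytic continuation that Talbot's method needs and bounds the error of the computed tail. Theorem 3 shows that growing domains are necessary. To our knowledge, none of these statements was known for $d\ge3$.

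Like Lu and Zhu (2026), we test the BAR against a probabilistic solution of the backward equation, moved slightly into the orthant. Against a measure, it is enough that the boundary errors tend to zero boundedly and pointwise. Against a holomorphic function, they must be small in a Fourier $L^1$ norm. Our main technical step proves this. We show that the solution of the Poisson equation extends holomorphically, in all coordinates at once, to a product of domains with a fixed opening angle at the faces. It attains its oblique boundary condition there at a Hölder rate. Weighted analytic regularity of a related kind is known for coercive problems in polygons and polyhedra (Costabel, Dauge and Nicaise, 2012). Our argument is pathwise and works in every dimension.

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 discuss their scope. The appendices contain the proofs.

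## 2 RBM Transforms and the Learning Problem

### 2.1 The model

Consider the RBM in $\mathbb R_+^d$ given by
$$Z(t)=Z(0)+X(t)+RY(t),\qquad X(t)=\mu t+B(t).\tag{1}$$
Here $B$ is a centered Brownian motion with positive definite covariance $\Sigma$. Each $Y_k$ is continuous and nondecreasing, starts at zero, and increases only when $Z_k=0$. We assume throughout that
$$R=I-Q,\qquad Q_{kk}=0,\qquad (|Q_{jk}|)\text{ has spectral radius}<1,\qquad m=-R^{-1}\mu>0.\tag{2}$$
The case $Q\ge0$ is that of Harrison and Reiman (1981). It includes all the benchmarks of Dai and Zhang (2026) and Wang (2026).

Let $\pi$ be the stationary law, $S=\mathbf 1^{\mathsf T}Z$ the total workload, and $p(t)=\mathbb P_\pi(S>t)$. For vectors, $|x|=\sum_j|x_j|$.

### 2.2 The transform equation

The interior and boundary transforms are
$$\phi_0(\theta)=\mathbb E_\pi e^{-\theta^{\mathsf T}Z(0)},\qquad \phi_k(\theta)=\mathbb E_\pi\int_0^1e^{-\theta^{\mathsf T}Z(t)}\,dY_k(t).$$
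They are bounded and holomorphic on a tube $\{\Re\theta_j>-a_0\text{ for all }j\}$ with $a_0>0$ (Lemma A.2). Write $\phi_S(s)=\phi_0(s\mathbf 1)$, and let $R^{(k)}$ be the $k$th column of $R$. For a tuple $\psi=(\psi_0,\dots,\psi_d)$, put
$$r_\psi=\gamma_0\psi_0-\sum_{k=1}^d\gamma_k\psi_k,\qquad \gamma_0(\theta)=-\tfrac12\theta^{\mathsf T}\Sigma\theta+\mu^{\mathsf T}\theta,\qquad\gamma_k(\theta)=-\theta^{\mathsf T}R^{(k)}.$$
The BAR is the identity $r_\phi=0$, a consequence of Itô's formula.

### 2.3 Admissible tuples and their residual

Fix $a\in(0,1]$. For $\rho\ge2$, the training box is
$$\Theta_\rho=\{\theta\in\mathbb C^d:\ -a\le\Re\theta_j\le\rho,\ |\Im\theta_j|\le\rho\text{ for all }j\}.$$
We call $\psi$ **$(\rho,M)$-admissible** if each $\psi_k$ is holomorphic near $\Theta_\rho$, satisfies $|\psi_k|\le M$ on $\Theta_\rho$, and, for $k\ge1$, does not depend on $\theta_k$. Its residual is
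$$\delta(\psi)=\int_{[-\rho,\rho]^d}\frac{|r_\psi(-a\mathbf 1+\mathrm i\xi)|}{1+|\xi|}\prod_{j=1}^d\frac{d\xi_j}{1+|\xi_j|}.\tag{3}$$
Up to the factor $(2\log(1+\rho))^d$, this is a mean loss under independent log-uniform sampling of frequencies.

The letters $C$ and $c$ denote positive constants that depend only on $(\mu,\Sigma,R,a)$ and may change from line to line.

## 3 Stability of Holomorphic BAR Solutions

### 3.1 The main estimate

**Theorem 1 (Holomorphic stability).** *There are $C,\eta>0$, depending only on $(\mu,\Sigma,R,a)$, such that every $(\rho,M)$-admissible tuple satisfies*
$$|\psi_0(\vartheta)-\psi_0(0)\phi_0(\vartheta)|\le C(1+|\vartheta|)\bigl(\delta(\psi)+M\rho^{-\eta}\bigr),\qquad \vartheta\in[0,\rho/2]^d.\tag{4}$$

The proof (Appendices A and B) pairs a truncated inverse transform of $r_\psi$ with the Poisson solution for $e^{-\vartheta^{\mathsf T}z}$. The interior term gives the left side of (4). Since $\psi_k$ does not depend on $\theta_k$, its inverse transform concentrates near the $k$th face, where the oblique derivative of the Poisson solution is small.

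**Corollary 1 (Liouville theorem).** *Let $\psi_0,\dots,\psi_d$ be bounded and holomorphic on $\{\Re\theta_j>-a\text{ for all }j\}$ for some $a>0$. Suppose that $\psi_k$ does not depend on $\theta_k$ for $k\ge1$, and that $r_\psi=0$. Then $\psi_k=\psi_0(0)\phi_k$ for $k=0,\dots,d$.*

### 3.2 From residuals to tails

Let $\omega(\zeta)=\zeta/(1-e^{-\zeta})$ and $\zeta_k=2\pi\mathrm ik/N$. The Fixed-Talbot rule of degree $N$ (Abate and Valkó, 2004), applied to $(1-\psi_0(s\mathbf 1))/s$, can be written
$$\widehat p_N(t)=\frac1N\sum_{|k|<N}e^{ts_k}\bigl(1-\psi_0(s_k\mathbf 1)\bigr)\frac{\omega'(\zeta_k)}{\omega(\zeta_k)},\qquad s_k=\frac{2N}{5t}\,\omega(\zeta_k).\tag{5}$$

**Theorem 2 (Continuation and tail recovery).** *There is $\alpha\in(0,\pi/8)$, depending only on $(\mu,\Sigma,R)$, with the following properties.*

*(i) **Continuation.** The tail $p$ extends to a bounded holomorphic function on $\{|\arg t|<3\alpha\}$. The transform $\phi_S$ extends to a bounded holomorphic function on $\Omega=\{|\arg s|<\pi/2+\alpha\}$.*

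*(ii) **End-to-end error.** Let $\psi$ be $(\rho,M)$-admissible with $\psi_0(0)=1$. Suppose that $s\mapsto\psi_0(s\mathbf 1)$ extends holomorphically to $\Omega\cap\{|s|<\rho\}$ with modulus at most $M$. At nodes outside this set, let (5) use any values of modulus at most $M$. Then, with $\varepsilon=\delta(\psi)+M\rho^{-\eta}$,*
$$\sup_{t\ge1}|\widehat p_N(t)-p(t)|\le CM\bigl(e^{-cN}+e^{N}\varepsilon^{c}\bigr),\qquad 1\le N\le\rho/6.\tag{6}$$

Taking $N$ to be a small multiple of $\log(1/\varepsilon)$ bounds the tail error by $CM$ times a positive power of $\varepsilon$. The proof is in Appendix C. For $a<a_0$, the true transforms satisfy all the hypotheses, with $\delta=0$ and with $M$ independent of $\rho$.

### 3.3 Spurious solutions on bounded domains

Call $P=(P_0,\dots,P_d)$ a **null direction** if:

- its components are holomorphic and of polynomial growth on the tube $\{\Re\theta_j>-a_0\}$, and real at real points;
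- $P_k$ does not depend on $\theta_k$ for $k\ge1$;
- $P(0)=0$ and $r_P=0$.

**Theorem 3 (Non-identifiability).** *Let $d\ge3$.*

*(i) **General models.** Every model has polynomial null directions with $P_k=0$ for $k>3$, whose components $P_0$ span an infinite-dimensional space. If $R=I$, one can take $P_0=\theta_1\theta_2\theta_3$. If $d\ge4$, each such $P$ may be multiplied by any $F(\theta_4)$ that is holomorphic and of polynomial growth for $\Re\theta_4>-a_0$ and real at real points.*

*(ii) **Product-form benchmarks.** Let $\mu=-\mathbf 1$, let the nonzero entries of $R$ be $R_{ii}=1$ and $R_{i,i-1}=-1$, and let $\Sigma=R+R^{\mathsf T}$. There is a null direction $P$ such that exact inversion of $\phi+\lambda P$ returns*
$$p(t)+\lambda(d-2)e^{-t}(1-e^{-t})^{d-3}$$
*in place of $p(t)$. In particular, the mean workload is wrong by $\lambda$.*

*(iii) **Consequences.** Let $a<a_0$ and let $P$ be a null direction with $P_0\ne0$. For each $\rho$ and all small real $\lambda$, the exact solution $\phi+\lambda P$ is positive and coordinatewise nonincreasing at the real points of $\Theta_\rho$. Moreover, there is $n$ such that $\rho^{-\eta}$ in (4) cannot be replaced by $o(\rho^{-n})$.*

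The proof is in Appendix D. For $R=I$ and $d\ge4$, part (i) changes the workload transform by an arbitrary term $s^3F(s)$. On a bounded box, the BAR and the origin values then constrain nothing about $S$ beyond its first two moments.

For small $\lambda$, the tuples $\phi+\lambda P$ make all four terms of the HCN loss vanish. This failure concerns the continuous equation. It differs from the non-uniqueness caused by finitely many samples, studied by Langer (2026).

## 4 Discussion

**Implications for training.** Driving the loss to zero on a fixed box does not guarantee convergence. Convergence is guaranteed if the box grows, the networks stay bounded on it, and the residual (3) tends to zero. A radius polynomial in the reciprocal error is sufficient and, for $d\ge3$, necessary. Tail recovery also asks that the diagonal network stay bounded on the truncated sector $\Omega$, which indicates where its poles should not lie. Theorem 3 concerns expressive classes such as HCNs with interaction blocks. It does not show that the published runs found spurious solutions, and it does not address coordinate-only networks.

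**Dependence on dimension.** Our constants depend on the model, including $d$, and we do not prove that they grow polynomially in $d$. They do localize. Suppose that $R_{jk}=0$ for $j\in A$ and $k\notin A$. Setting $\theta_j=0$ outside $A$ reduces $r_\psi$ to the residual for the RBM $Z_A$. Theorem 1 then controls this marginal with constants determined by $Z_A$ alone. For $R=I$, this applies to every set $A$ and every covariance.

**Scope and open questions.** The bound (6) is on absolute error. The quantity (3) is a population residual, and the bound $M$ has to be enforced or verified. Corollary 1 needs no measures and allows more reflection matrices than the theorem of Lu and Zhu (2026). It does not contain that theorem, because it requires $a>0$. We leave open the case $a=0$ and the optimal values of $\eta$ and $\alpha$.

## 5 Conclusion

For stable generalized Harrison–Reiman RBMs, the BAR determines the stationary transform stably among bounded holomorphic functions, and Fixed-Talbot inversion carries this stability to the tail. Holomorphic transform learning is therefore consistent on growing domains under a uniform bound. For $d\ge3$, no fixed bounded domain gives such a guarantee.

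## References

Abate, J. and Valkó, P. P. (2004). Multi-precision Laplace transform inversion. *Int. J. Numer. Methods Eng.* 60.

Banerjee, S. and Budhiraja, A. (2020). Parameter and dimension dependence of convergence rates to stationarity for reflecting Brownian motions. *Ann. Appl. Probab.* 30.

Blanchet, J. and Chen, X. (2020). Rates of convergence to stationarity for reflected Brownian motion. *Math. Oper. Res.* 45.

Bousquet-Mélou, M., Elvey Price, A., Franceschi, S., Hardouin, C. and Raschel, K. (2025). On the stationary distribution of reflected Brownian motion in a wedge: differential properties. arXiv:2101.01562.

Costabel, M., Dauge, M. and Nicaise, S. (2012). Analytic regularity for linear elliptic systems in polygons and polyhedra. *Math. Models Methods Appl. Sci.* 22.

Dai, J. G. and Harrison, J. M. (1992). Reflected Brownian motion in an orthant: numerical methods for steady-state analysis. *Ann. Appl. Probab.* 2.

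Dai, J. G., Miyazawa, M. and Wu, J. (2014). A multi-dimensional SRBM: geometric views of its product form stationary distribution. *Queueing Syst.* 78.

Dai, J. and Zhang, Z. (2026). Deep learning method for stationary distribution of reflected Brownian motion. arXiv:2607.08091.

Franceschi, S. (2026). How to study reflected Brownian motion in a quadrant via kernel functional equations? A short survey. arXiv:2606.06187.

Franceschi, S. and Raschel, K. (2019). Integral expression for the stationary distribution of reflected Brownian motion in a wedge. *Bernoulli* 25.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

Harrison, J. M. and Reiman, M. I. (1981). Reflected Brownian motion on an orthant. *Ann. Probab.* 9.

Harrison, J. M. and Williams, R. J. (1987). Brownian models of open queueing networks with homogeneous customer populations. *Stochastics* 22.

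Kang, W. and Ramanan, K. (2014). Characterization of stationary distributions of reflected diffusions. *Ann. Appl. Probab.* 24.

Langer, A. (2026). Non-uniqueness of solutions in neural variational methods. arXiv:2605.08877.

López-Fernández, M. and Palencia, C. (2004). On the numerical inversion of the Laplace transform of certain holomorphic mappings. *Appl. Numer. Math.* 51.

Lu, Y. and Zhu, Y. (2026). An AI-assisted solution to the signed BAR conjecture: uniqueness in the Harrison–Reiman class and a completely-$\mathcal S$ class obstruction. arXiv:2607.03639.

Reiman, M. I. and Williams, R. J. (1988). A boundary property of semimartingale reflecting Brownian motions. *Probab. Theory Related Fields* 77.

Wang, K. (2026). Holomorphic Cauchy networks for efficient stationary tail computation in high-dimensional reflected Brownian motions. arXiv:2610.36558.

# Appendices

Appendix A studies the Poisson equation. Appendices B, C and D prove Theorems 1, 2 and 3. We write $e_j$ for the basis vectors and $x^*(t)=\sup_{s\le t}|x(s)|$. The RBM started at $z$ is $Z^z$, and all starting points use the same $X$.

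## A The Poisson Equation

### A.1 Synchronous paths

This subsection uses known ideas. Contraction after visits to all faces appears in Blanchet and Chen (2020) and Banerjee and Budhiraja (2020). Its combination with a Lyapunov weight follows Hairer and Mattingly (2011).

By (2) there are $v\in(0,\infty)^d$ and $q\in(0,1)$ with $\sum_k|Q_{jk}|v_k\le qv_j$ for all $j$. Put $\|x\|=\max_j|x_j|/v_j$. For a continuous input $x$ with $x(0)\ge0$, the reflected path is $z=x+Ry$, where
$$y_j(t)=\sup_{s\le t}\,[(Qy)_j(s)-x_j(s)]^+.$$
This fixed-point map is a $q$-contraction. Hence there is $\Lambda\ge1$, valid also for all principal submatrices of $R$, such that any two inputs satisfy
$$(z-z')^*(t)+(y-y')^*(t)\le\Lambda\,(x-x')^*(t).\tag{A.1}$$
Comparison with a constant input gives $|Z^z(t)-z|+|Y(t)|\le\Lambda X^*(t)$.

The input $-(t/T)K_1\varrho R\mathbf 1$ has $z=0$ and $y(T)=K_1\varrho\mathbf 1$. Comparison with it gives a hitting criterion.

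**(H)** *Let $|x(0)|\le K_0\varrho$ and $K_1>\Lambda(K_0+1)$. If $x(t)-x(0)$ stays within $\varrho$ of $-(t/T)K_1\varrho R\mathbf 1$ on $[0,T]$, then every $y_j(T)$ is positive. Hence every $z_j$ has a zero in $[0,T]$.*

**Lemma A.1 (Contraction).** *Let $z,z'$ be reflected paths whose inputs differ by a constant, and let $\Delta=R^{-1}(z'-z)$. Then $\|\Delta\|$ is nonincreasing. Suppose that for each $j$, either $\Delta_j\equiv0$ on $[s,t]$, or both $z_j$ and $z_j'$ have a zero in $[s,t]$. Then $\|\Delta(t)\|\le q\|\Delta(s)\|$.*

*Proof.* Let $b=\max_{[s,t]}\|\Delta\|$. Since $\Delta=\Delta(0)+y'-y$, the coordinate $\Delta_j$ is nonincreasing while $z_j'>0$. When $z_j'=0$, the identity $z_j'-z_j=\Delta_j-(Q\Delta)_j$ gives $\Delta_j\le qbv_j$.

Thus $\Delta_j\le\Delta_j(s)$ before the first zero of $z_j'$ in $[s,t]$, and $\Delta_j\le qbv_j$ from that zero on. The same holds for $-\Delta_j$ and $z_j$. Hence $b\le\max(\|\Delta(s)\|,qb)$, so $b=\|\Delta(s)\|$. Both claims follow. ∎

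**Lemma A.2 (Ergodicity).** *Let $V(z)=\|R^{-1}z\|$ and $U=e^{bV}$, with $b>0$ sufficiently small. There is a unique stationary law, and $\mathbb E_\pi U(Z(0))$ and $\mathbb E_\pi\int_0^1U(Z)\,dY_k$ are finite. With constants depending also on $b$,*
$$\mathbb E|Z^z(t)-Z^{z'}(t)|\le Ce^{-ct}U(z)|z-z'|,\qquad|z-z'|\le1.\tag{A.2}$$

*Proof.* First take the input $z+\mu t$, and put $\Delta(t)=R^{-1}z(t)=R^{-1}z-mt+y(t)$. Since $z_j(t)\ge0$, we have $\Delta_j\ge-q\|\Delta\|v_j$. If $\Delta_j>q\|\Delta\|v_j$, then $z_j(t)>0$ and $\Delta_j$ decreases at rate $m_j$. So $\|\Delta\|$, while positive, decreases at rate at least $c_0=\min_jm_j/v_j$. By (A.1),
$$V(Z^z(t))\le(V(z)-c_0t)^++C_0B^*(t).$$
Choose $T$ with $C_0\mathbb EB^*(T)<c_0T$. For small $b$, we have $\lambda=\mathbb Ee^{b(C_0B^*(T)-c_0T)}<1$, and
$$\mathbb EU(Z^z(T))\le\lambda U(z)+K,\qquad K=\mathbb Ee^{bC_0B^*(T)}.$$
Thus $\sup_t\mathbb EU(Z^z(t))<\infty$. The process is Feller by (A.1), so it has a stationary law that integrates $U$. The boundary moments follow from $|Y(1)|\le\Lambda X^*(1)$ and the independence of $X$ and $Z(0)$.

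Let $\mathcal C=\{U\le2K/(1-\lambda)\}$, a compact set, and let $\Delta=R^{-1}(Z^{z'}-Z^z)$. The two paths always stay within $\Lambda$ of each other. When the first starts in $\mathcal C$, criterion (H) shows that both visit all faces by time $T$ with probability at least some $p_0>0$. Put $\epsilon=p_0(1-q)/(2K)$. By Lemma A.1,
$$\mathbb E\bigl[\|\Delta(T)\|\bigl(1+\epsilon U(Z^z(T))\bigr)\bigr]\le\|\Delta(0)\|\bigl(1-2\epsilon K1_{\mathcal C}(z)+\epsilon K+\epsilon\lambda U(z)\bigr).$$
On $\mathcal C$, the last factor is $1-\epsilon K+\epsilon\lambda U$. Off $\mathcal C$, it is at most $1+\epsilon(1+\lambda)U/2$. Since $U\ge1$, both are at most $\lambda'(1+\epsilon U)$ for a fixed $\lambda'<1$. Iteration gives (A.2), and uniqueness follows. ∎

### A.2 The oblique derivative near a face

Fix $\vartheta\in\mathbb R_+^d$ and define
$$\ell=1+|\vartheta|,\qquad W(z)=e^{a\mathbf 1^{\mathsf T}z/2},\qquad g(z)=e^{-\vartheta^{\mathsf T}z}-\phi_0(\vartheta),\qquad u(z)=\int_0^\infty\mathbb Eg(Z^z(t))\,dt.$$
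No constant below depends on $\vartheta$. The function $g$ is $\ell$-Lipschitz on the orthant and has $\pi$-mean zero.

Take $b$ so small that $U^2\le W$ and $U^2$ is $\pi$-integrable. Applying (A.2) along a segment gives
$$|\mathbb Eg(Z^z(t))-\mathbb Eg(Z^{z'}(t))|\le C\ell e^{-ct}\max(U(z),U(z'))\,|z-z'|.$$
Integration against $\pi(dz')$ shows that $u$ is well defined. Moreover,
$$|u(z)|\le C\ell W(z),\qquad|u(z')-u(z)|\le C\ell W(z)|z'-z|\quad\text{for }|z'-z|\le1.\tag{A.3}$$
By the Markov property,
$$u(Z^z(t))+\int_0^tg(Z^z(s))\,ds\quad\text{is a martingale.}\tag{A.4}$$

**Lemma A.3 (Hölder boundary condition).** *There is $\eta_0\in(0,1]$ such that, for all $z\in(0,\infty)^d$ and all $k$,*
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}|u(z+\epsilon R^{(k)})-u(z)|\le C\ell W(z)\min(z_k,1)^{\eta_0}.$$

*Proof.* By (A.3), we may assume that $H=z_k^{-1/(d+1)}$ is large. One of the $d$ intervals $(z_kH^i,z_kH^{i+1}]$, $0\le i<d$, contains no coordinate of $z$. Call it $(r,rH]$, and note that $rH\le1/H$. Let $A=\{j:z_j\le r\}$. Then $k\in A$, and $z_j>rH$ for $j\notin A$.

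Take $\epsilon$ so small that $z'=z+\epsilon R^{(k)}$ lies in the orthant within distance $r$ of $z$. For a large constant $K$, define
$$\tau_n=\inf\{t:|X(t)|=rK^n\},\qquad n_*=\max\{n:2\Lambda K^n\le H\}.$$
Until $\tau_{n_*}$, neither $Z^z$ nor $Z^{z'}$ meets a face outside $A$. Their $A$-coordinates are therefore reflected paths for the matrix $R_{AA}$. Also, $\Delta=R^{-1}(Z^{z'}-Z^z)$ starts at $\epsilon e_k$, so it stays supported on $A$.

Fix $0\le n<n_*$ and put $\varrho=rK^n\le1$. At time $\tau_n$, the $A$-coordinates of both paths have norm at most $K_0\varrho$, where $K_0=d+1+\Lambda$. Choose $K_1$ as in (H). Consider the event that
$$\Bigl|X(\tau_n+t)-X(\tau_n)+\frac t{\varrho^2}K_1\varrho R\mathbf 1_A\Bigr|\le\varrho\qquad\text{for all }t\le\varrho^2.$$
By Brownian scaling and the nondegeneracy of $\Sigma$, its conditional probability is at least some $p_0>0$, independent of $\varrho$ and $K$.

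Fix $K>2+K_1\max_A|R\mathbf 1_A|$. On this event, $\tau_n+\varrho^2<\tau_{n+1}$, and by (H) both paths visit every face in $A$ during $[\tau_n,\tau_{n+1}]$. Lemma A.1 gives
$$\mathbb E\|\Delta(\tau_{n_*})\|\le(1-p_0(1-q))^{n_*}\|\Delta(0)\|\le C\epsilon H^{-c}.$$
The usual bound on the exit time from a small ball gives $\mathbb E\tau_{n_*}\le C(rH)^2\le CH^{-2}$. Stop (A.4) at $\tau_{n_*}$ for both starting points and subtract. By (A.3),
$$|u(z')-u(z)|\le C\ell W(z)\,\epsilon\,(H^{-c}+H^{-2}).\qquad∎$$

### A.3 Holomorphic extension

The next two lemmas are versions of classical results: Bernstein's criterion for analyticity and the flat tube theorem.

**Lemma A.4.** *For each $K\ge1$ there are $\kappa\in(0,1)$ and $C_K$ with the following property. Let $f$ be a function on $(-r,r)$. For $n\ge n_0\ge1$, let $f_n$ be holomorphic on $|w|<r$, with $|f_n|\le Ae^{Kn}$ there and $|f_n-f|\le Ae^{-n}$ on $(-r,r)$. Then $f$ extends holomorphically to $|w|<\kappa r$, where $|f-f_{n_0}|\le C_KA$.*

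*Proof.* In either half-disc, the harmonic measure of the arc is at most $1/(2K+2)$ at points with $|w|<\kappa r$, if $\kappa$ is small. There the two-constants theorem gives $|f_{n+1}-f_n|\le2Ae^Ke^{-n/2}$. Sum over $n$. ∎

Define
$$\mathcal D_\kappa=\{x+\mathrm iy:\ x>0,\ |y|<\kappa\min(x,1)\}.$$

**Lemma A.5.** *Let $F$ be continuous on $(0,\infty)^n$. Suppose that each section $w\mapsto F(z+we_i)$ extends holomorphically to $|w|<\kappa_0\min(z_i,1)$ with modulus at most $1$. Then $F$ extends holomorphically to $\mathcal D_\kappa^n$, with modulus at most $C(\sup_{(0,\infty)^n}|F|)^{1/2}$. Here $\kappa>0$ and $C$ depend only on $\kappa_0$ and $n$.*

*Proof.* Substitute $z_j=\log(1+e^{x_j})$, and call the resulting function $\widetilde F(x)$. For $|w|\le1$,
$$|\log(1+e^{x_j+w})-z_j|\le C|w|\min(z_j,1).$$
So every one-variable section of $\widetilde F$ extends to a strip $|\Im x_j|<\kappa_1$, with modulus at most $1$.

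Let $\epsilon=\sup|F|$, and multiply $\widetilde F$ by $\exp(-\sum_j(x_j-x_j^0)^2)$ for a real $x^0$. The Fourier transform of the product is at most $C\epsilon$ in modulus. Shifting one contour shows that it is also at most $Ce^{-\kappa_1|\xi_j|/2}$ for each $j$. It is therefore at most $C\epsilon^{1/2}e^{-\kappa_1|\xi|/(4n)}$.

Fourier inversion extends $\widetilde F$ to $\{|\Im x_j|<\kappa_1/(8n)\text{ for all }j\}$. The extension does not depend on $x^0$, and the choice $x^0=\Re x$ bounds it by $C\epsilon^{1/2}$.

Finally, the derivative of $z\mapsto\log(e^z-1)$ has modulus at most $2/\min(\Re z,1)$. This map thus sends $\mathcal D_\kappa$ into $\{|\Im x|<2\kappa\}$. ∎

Write $L=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+\mu^{\mathsf T}\nabla$ and $D_k=(R^{(k)})^{\mathsf T}\nabla$.

**Proposition A.6 (Holomorphic Poisson solution).** *For some $\kappa>0$, the function $u$ extends holomorphically to $\mathcal D_\kappa^d$, where*
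$$Lu=-g,\qquad|u|+|\nabla u|\le C\ell|W|.\tag{A.5}$$
*If $z\in\mathcal D_\kappa^d$ and $z_k$ is real, then*
$$|D_ku(z)|\le C\ell|W(z)|\,z_k^{\eta_0/2}.\tag{A.6}$$

*Proof.* **Splitting the noise.** Fix $z\in(0,\infty)^d$ and $i$, and put $r=\min(z_i,1)/2$. Let $\sigma^2$ be the least eigenvalue of $\Sigma$. We can write
$$X=X^\circ+\beta e_i,\tag{A.7}$$
where $\beta$ is a scalar Brownian motion of variance $\sigma^2t$, independent of $X^\circ$. Let $Z^\circ$ be the reflection of $z+X^\circ$, and let
$$\mathcal G=\{\Lambda(X^\circ)^*(t)+\beta^*(t)<r\}.$$
On $\mathcal G$, for real $|w|<r$,
$$Z^{z+we_i}(s)=Z^\circ(s)+(w+\beta(s))e_i,\qquad s\le t.\tag{A.8}$$
Indeed, $Z_i^\circ$ and the $i$th coordinate of the right side both stay positive. The right side therefore solves the reflection problem with the regulator of $Z^\circ$.

**One variable at a time.** For $n\ge1$ take $t=cr^2/n$, with $c$ so small that $\mathbb P(\mathcal G^c)\le Ce^{-2n}$. Using coordinatewise positive parts, define
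$$f_n(w)=\mathbb E\,u\bigl([Z^\circ(t)+(w+\beta(t))e_i]^+\bigr)+\mathbb E\Bigl[1_{\mathcal G}\int_0^tg\bigl(Z^\circ(s)+(w+\beta(s))e_i\bigr)ds\Bigr].$$
By (A.3), (A.4), (A.8) and Cauchy–Schwarz on $\mathcal G^c$,
$$|f_n(w)-u(z+we_i)|\le C\ell W(z)e^{-n},\qquad -r<w<r.$$

The first term of $f_n$ is a convolution in $w$ with a Gaussian density of variance $\sigma^2t$. It extends to an entire function, bounded on $|w|<r$ by $C\ell W(z)e^{(\Im w)^2/(2\sigma^2t)}$. The second term is holomorphic and bounded by $2t$ on this disc, because $\vartheta\ge0$ and the argument of $g$ has nonnegative real parts.

Hence $|f_n|\le C\ell W(z)e^{Kn}$ for a constant $K$. Lemma A.4 extends $w\mapsto u(z+we_i)$ to a disc of radius $c\min(z_i,1)$, with bound $C\ell W(z)$.

**All variables.** Repeat the construction from $z+\epsilon e_j$, with the same $r$, $\beta$ and $\mathcal G$, and subtract. All paths move by at most $\Lambda\epsilon$. By the Lipschitz bounds on $u$ and $g$, both estimates on $f_n$ hold for the differences with an extra factor $C\epsilon$.

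Thus $u$ and the quotients $\epsilon^{-1}(u(\cdot+\epsilon e_j)-u)$, after division by $C\ell W$, satisfy the hypothesis of Lemma A.5 uniformly in small $\epsilon>0$. Apply that lemma and let $\epsilon\downarrow0$ to obtain the bound in (A.5). Itô's formula and (A.4) give $Lu=-g$ at real points, hence everywhere.

Finally, fix $z_k>0$ and apply Lemma A.5 to $D_ku/(C\ell W)$ in the other $d-1$ variables. Its hypothesis holds by (A.5), and Lemma A.3 bounds the real supremum by $Cz_k^{\eta_0}$. After decreasing $\kappa$, this proves (A.6). ∎

## B Proof of the Stability Theorem

### B.1 A truncated inverse transform

Put $h=\rho^{-1/2}$ and $J=2d+4$, and define
$$\chi(\theta)=\prod_{j=1}^d\Bigl(1+\frac{(\theta_j+a)^2}{\rho^2}\Bigr)^J.$$
Let $\Gamma$ be the segment from $-a-\mathrm i\rho$ to $-a+\mathrm i\rho$. For $F$ holomorphic near $\Theta_\rho$, write $\|F\|_\infty=\sup_{\Theta_\rho}|F|$ and set
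$$K_F(z)=\frac1{(2\pi\mathrm i)^d}\int_{\Gamma^d}\chi(\theta)F(\theta)e^{\theta^{\mathsf T}(z-2h\mathbf 1)}d\theta,\qquad\langle F,f\rangle=\int_{[h,\infty)^d}K_F(z)f(z)\,dz.$$

**Lemma B.1.** *Let $f$ be holomorphic on $\mathcal D_\kappa^d$ with $|f|\le A|W|$, and let $\vartheta\in[0,\rho/2]^d$. Then*
$$\langle\theta_jF,f\rangle=-\langle F,\partial_jf\rangle+O(A\|F\|_\infty\rho^{-2}),\tag{B.1}$$
$$\langle F,e^{-\vartheta^{\mathsf T}z}\rangle=\chi(\vartheta)e^{-2h|\vartheta|}F(\vartheta)+O(\|F\|_\infty\rho^{-2}),\tag{B.2}$$
$$|\langle F,f\rangle|\le CA\int_{[-\rho,\rho]^d}|F(-a\mathbf 1+\mathrm i\xi)|\prod_j\frac{d\xi_j}{1+|\xi_j|}.\tag{B.3}$$

*Proof.* We have $|K_F(z)|\le C\|F\|_\infty\rho^de^{-a|z|}$. By Cauchy's estimate, $|\partial_jf|\le CAW/h$ on $[h,\infty)^d$. So all the integrals converge.

Let $\Gamma'$ consist of the other three sides of the rectangle $[-a,\rho]+\mathrm i[-\rho,\rho]$, with the same initial and final points as $\Gamma$. On the horizontal sides, $s+a=x\pm\mathrm i\rho$ and $|1+(s+a)^2/\rho^2|\le Cx/\rho$. Therefore
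$$\int_{\Gamma'}\Bigl|1+\frac{(s+a)^2}{\rho^2}\Bigr|^Je^{-h\Re s}|ds|\le C\int_0^\infty\Bigl(\frac x\rho\Bigr)^Je^{-hx}dx+C\rho e^{-h\rho}\le C\rho^{-d-1}.\tag{B.4}$$

When $z_j=h$, move the $j$th contour from $\Gamma$ to $\Gamma'$. By (B.4), $|K_F(z)|\le C\|F\|_\infty\rho^{-2}e^{-a|z|}$ at such points. Since $K_{\theta_jF}=\partial_jK_F$, integration by parts gives (B.1).

Integrating first in $z$ gives
$$\langle F,e^{-\vartheta^{\mathsf T}z}\rangle=\frac1{(2\pi\mathrm i)^d}\int_{\Gamma^d}\chi F\prod_j\frac{e^{-h(\theta_j+\vartheta_j)}}{\vartheta_j-\theta_j}\,d\theta.$$
The closed contour $\Gamma-\Gamma'$ is clockwise and stays at distance at least $a$ from each $\vartheta_j$. By Cauchy's formula, the same integral over $(\Gamma-\Gamma')^d$ is the main term of (B.2). Each product of contours containing a factor $\Gamma'$ contributes $O(\|F\|_\infty\rho^{-2})$ by (B.4). This proves (B.2).

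For (B.3), fix $\theta=-a\mathbf 1+\mathrm i\xi$. In $\int_{[h,\infty)^d}e^{\theta^{\mathsf T}z}f(z)\,dz$, deform each path inside $\mathcal D_\kappa$ to
$$z_j=h+x+\tfrac{\mathrm i\kappa}2\operatorname{sgn}(\xi_j)\min(x,1),\qquad x\ge0.$$
The integral is then at most
$$CA\prod_j\int_0^\infty e^{-ax/2-\kappa|\xi_j|\min(x,1)/2}dx\le CA\prod_j(1+|\xi_j|)^{-1}$$
in modulus. Since $|\chi|\le1$ on $\Gamma^d$, (B.3) follows. ∎

### B.2 Testing the BAR

*Proof of Theorem 1.* Take $u$, $g$ and $\ell$ from Appendix A. We have $\gamma_0(-\nabla)=-L$ and $\gamma_k(-\nabla)=D_k$. Apply (B.1) at most twice to each term of $r_\psi$. In each application $\|F\|_\infty\le CM\rho$, and $f$ is $u$ or a first derivative of $u$. By (A.5),
$$\langle\psi_0,g\rangle=\langle r_\psi,u\rangle+\sum_{k=1}^d\langle\psi_k,D_ku\rangle+O(M\ell/\rho).\tag{B.5}$$

**The interior term.** On $[0,\rho/2]^d$ we have $|\chi(\vartheta)e^{-2h|\vartheta|}-1|\le C\ell h$. Applying (B.2) at $\vartheta$ and at $0$ gives
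$$\langle\psi_0,g\rangle=\psi_0(\vartheta)-\psi_0(0)\phi_0(\vartheta)+O(M\ell h).$$

**The residual term.** Let $w_j=(\theta_j+2a)^{1/2}$, with the principal branch. On $\Theta_\rho$ we have $|\arg w_j|<\pi/4$, so
$$\Bigl|\sum_jw_j\Bigr|\ge c\sum_j|w_j|\ge c(1+|\theta|)^{1/2}.$$
Every monomial of $(\sum_jw_j)^{d+1}$ is divisible by some $w_j^2$. Grouping the monomials and dividing by $(\sum_jw_j)^{d+1}$ gives holomorphic functions $E_j$ with
$$1=\sum_j(\theta_j+2a)E_j(\theta),\qquad|E_j(\theta)|\le C/(1+|\theta|).$$
In particular, $\|E_jr_\psi\|_\infty\le CM\rho$. By (B.1), (B.3) and (A.5),
$$|\langle r_\psi,u\rangle|\le\sum_j|\langle E_jr_\psi,(2a-\partial_j)u\rangle|+CM\ell/\rho\le C\ell\,\delta(\psi)+CM\ell/\rho.$$

**The boundary terms.** Since $\psi_k$ does not depend on $\theta_k$, the kernel $K_{\psi_k}$ is the product of its $(d-1)$-dimensional analogue and $\nu(z_k)$, where
$$\nu(x)=\frac{e^{-a(x-2h)}}{2\pi}\int_{-\rho}^\rho(1-\xi^2/\rho^2)^Je^{\mathrm i\xi(x-2h)}d\xi.$$
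Two integrations by parts give $|\nu(x)|\le C\rho e^{-ax}(1+\rho|x-2h|)^{-2}$. For each real $z_k=x$, apply (B.3) in the other variables, using (A.6). This yields
$$|\langle\psi_k,D_ku\rangle|\le CM\ell(\log\rho)^{d-1}\int_h^\infty\frac{\rho\,x^{\eta_0/2}\,dx}{(1+\rho|x-2h|)^2}\le CM\ell(\log\rho)^{d-1}h^{\eta_0/2}.$$

Substituting the three estimates in (B.5) proves (4) with $\eta=\eta_0/5$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\min(a/2,1)$ in place of $a$, and let $\rho\to\infty$. This gives $\psi_0=\psi_0(0)\phi_0$ on $\mathbb R_+^d$.

The bounded functions $F_k=\psi_k-\psi_0(0)\phi_k$ then satisfy $\sum_{j\ge1}\gamma_jF_j=0$ on $\mathbb R_+^d$. Divide by $\theta_k$ and let $\theta_k\to\infty$ with the other variables fixed. We obtain $F_k-\sum_jQ_{kj}F_j\to0$, while $F_k$ itself does not change. Hence $b=\max_j\sup_{\mathbb R_+^d}|F_j|/v_j$ satisfies $b\le qb$, so $b=0$. The identities extend to complex arguments by holomorphicity. ∎

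## C Tail Continuation and Inversion

### C.1 Analyticity of the tail

*Proof of Theorem 2(i).* Start $Z$ from $\pi$, and let $i$ index a largest coordinate of $Z(0)$. Given $Z(0)$, split $X$ as in (A.7), with $\beta$ independent of $(Z(0),X^\circ)$. Let $Z^\circ$ be the reflection of $Z(0)+X^\circ$, and put $S^\circ=\mathbf 1^{\mathsf T}Z^\circ$.

Fix $x>0$. For $n\ge n_0=\lceil x\rceil$, put $\tau=cx^2/n\le cx$. If $c$ is small, the event
$$\Lambda\bigl((X^\circ)^*(\tau)+\beta^*(\tau)\bigr)<x/(4d)$$
fails with probability at most $Ce^{-n}$. On this event there are two cases.

- If $S(0)\le x/2$, then $S(\tau)$ and $S^\circ(\tau)+\beta(\tau)$ are both below $3x/4$.
- If $S(0)>x/2$, then $Z_i(0)>x/(2d)$. The argument for (A.8) gives $S(\tau)=S^\circ(\tau)+\beta(\tau)$.

Thus $f_n(w)=\mathbb P(S^\circ(\tau)+\beta(\tau)>x+w)$ satisfies $|f_n(w)-p(x+w)|\le Ce^{-n}$ for real $|w|<x/4$. As a Gaussian convolution of a nonnegative function, $f_n$ is entire and satisfies
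$$|f_n(w)|\le e^{Cn(\Im w)^2/x^2}f_n(\Re w).$$
Lemma A.4 extends $p$ to the disc of radius $cx$ about $x$, with
$$|p(x+\mathrm iy)|\le e^{Cn_0y^2/x^2}\bigl(p(x)+Ce^{-n_0}\bigr)+C.$$
These extensions agree on overlaps. Lemma A.2 gives $p(x)\le Ce^{-cx}$, so the right side is bounded when $|y|/x$ is small. This proves the first claim for some $\alpha<\pi/8$.

In the identity $(1-\phi_S(s))/s=\int_0^\infty e^{-st}p(t)\,dt$, rotate the path to $\arg t=\mp2\alpha$. This continues the left side to $\Omega$ with bound $C/|s|$, which proves the second claim. ∎

### C.2 The quadrature error

Geometric convergence of contour quadrature for sectorial transforms is well known; see López-Fernández and Palencia (2004). The Fixed-Talbot contour leaves $\Omega$, so we argue directly with a cutoff.

*Proof of Theorem 2(ii).* **The cutoff.** On the rectangle $|\Re\zeta|\le5$, $|\Im\zeta|\le3\pi/2$, the function $\omega$ is holomorphic and has no zeros. Put
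$$\mathcal H(\zeta)=\tfrac25\Re\omega(\zeta)-|\Re\zeta|.$$
On the vertical sides, $|\omega|<7$. On the horizontal sides, with $x=\Re\zeta$,
$$\Re\omega=\frac{x-\frac{3\pi}2e^{-x}}{1+e^{-2x}}<\max(x,0).$$
So $\mathcal H<0$ on the boundary, and $\{\mathcal H\ge0\}$ is a compact subset of the interior on which $\Re\omega\ge0$.

Choose a smooth function $b$ with values in $[0,1]$, equal to $1$ near this set. Take it compactly supported in the part of the open rectangle where $|\arg\omega|<\pi/2+\alpha/2$. Then $\mathcal H\le-c$ on the support of $\bar\partial b$.

Since $\Re\omega(\mathrm iy)=(y/2)\cot(y/2)$, we have $b(\mathrm iy)=1$ for $|y|\le y_1$, for some $y_1>\pi$. Also $\Re\omega(\mathrm iy)\le-c$ for $y_1\le|y|<2\pi$. At all nodes, $|\omega'/\omega|\le CN$. Inserting the factors $b(\zeta_k)$ in (5) therefore changes the sum by at most $CMe^{-cN}$.

**The exact transform.** Near the support of $b$, define the holomorphic function
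$$\Phi=e^{2N\omega/5}\Bigl(1-\phi_S\Bigl(\frac{2N\omega}{5t}\Bigr)\Bigr)\frac{\omega'}\omega.$$
By part (i), $|\Phi|\le Ce^{2N\Re\omega/5}$. Poisson summation gives
$$\frac1N\sum_k(b\Phi)(\zeta_k)=\sum_{l\in\mathbb Z}\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}b\Phi\,e^{-lN\zeta}d\zeta.\tag{C.1}$$
For $l\ge1$, apply Stokes' theorem in the right half-plane and sum the geometric series. These terms total at most
$$C\iint_{\Re\zeta>0}|\bar\partial b|\,\frac{e^{N\mathcal H(\zeta)}}{|1-e^{-N\zeta}|}\,dA\le Ce^{-cN}.$$
Here we used that $|1-e^{-N\zeta}|^{-1}$ is bounded for $\Re\zeta\ge1/N$ and has integral $O(N^{-2})$ over each of the $O(N)$ remaining period cells. The terms $l\le-1$ are treated in the same way in the left half-plane.

Up to $O(e^{-cN})$, the term $l=0$ equals
$$\frac1{2\pi\mathrm i}\int e^{ts}\,\frac{1-\phi_S(s)}s\,ds$$
over the arc $s=2N\omega(\mathrm iy)/(5t)$, $|y|\le y_1$. Prolong this arc by the two radial rays from its endpoints to infinity. The rays lie in $\Omega$ and contribute $O(e^{-cN})$. The completed integral is the inversion integral for $p(t)$. Hence (C.1) equals $p(t)+O(e^{-cN})$.

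**The learned transform.** Let
$$F(s)=\frac{\psi_0(s\mathbf 1)-\phi_S(s)}{1+s}.$$
It is bounded by $CM$ on $\Omega\cap\{|s|<\rho/2\}$. By Theorem 1, it is bounded by $C\varepsilon$ on $(0,\rho/2)$.

Nodes with $b(\zeta_k)\ne0$ have $|\arg s_k|<\pi/2+\alpha/2$ and $|s_k|\le3N/2\le\rho/4$. Seen from such a point, the real radius has harmonic measure at least $c$ in the corresponding half of the truncated sector. By scaling, $c$ does not depend on $\rho$. The two-constants theorem, together with $M\ge1$, gives $|F(s_k)|\le CM\varepsilon^c$.

Since $\Re\omega(\zeta_k)\le1$, replacing $\phi_S$ by $\psi_0(\cdot\,\mathbf 1)$ on the left of (C.1) costs at most $CNe^{2N/5}M\varepsilon^c$. Adding the three errors proves (6). ∎

## D Construction of Spurious Solutions

*Proof of Theorem 3(i).* Put $A_n=n^{d-1}/(d-1)!$. Consider triples $(P_1,P_2,P_3)$ of real polynomials of degree at most $n$, with $P_k$ independent of $\theta_k$. They form a space of dimension $3A_n+O(n^{d-2})$.

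Polynomials of degree at most $n+1$ modulo the quadratic $\gamma_0$ form a space of dimension $2A_n+O(n^{d-2})$. So the solutions of $\sum_{k=1}^3\gamma_kP_k=\gamma_0P_0$ form a space of dimension at least $A_n-O(n^{d-2})$. Vanishing at the origin imposes at most four further conditions.

Suppose that such a solution has $P_0=0$. Each $\gamma_kP_k$ is affine in $\theta_k$, so $\partial_2^2\partial_3^2(\gamma_1P_1)=0$. The coefficient of $\theta_1$ gives $\partial_2^2\partial_3^2P_1=0$. This confines $P_1$ to a space of dimension $O(n^{d-2})$, and likewise $P_2$ and $P_3$. The dimension of the space of possible $P_0$ therefore tends to infinity with $n$.

If $R=I$, then $\gamma_k=-\theta_k$. Each monomial of $\gamma_0$ omits one of $\theta_1,\theta_2,\theta_3$. So each monomial of $\gamma_0\theta_1\theta_2\theta_3$ is $\gamma_k$ times a monomial free of $\theta_k$, for some $k\le3$.

Finally, multiplication by $F(\theta_4)$ preserves the BAR. It preserves the independence conditions because $P_4=0$. ∎

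*Proof of Theorem 3(ii).* We multiply the true solution by an invariant of the quadric, a device known in two dimensions from Tutte's method (Bousquet-Mélou et al., 2025). For this model the transforms are $\phi_0=\prod_jj/(j+\theta_j)$ and $\phi_k=(k+\theta_k)\phi_0$.

Set $\theta_0=\theta_{d+1}=0$ and define
$$y_k=k+\theta_k-\theta_{k+1}\quad(0\le k\le d),\qquad\sigma_k=y_{k-1}+y_k\quad(1\le k\le d),\qquad\mathcal I=\sum_{k=0}^d(y_k^3-k^3).$$
Direct expansion gives $-2\gamma_0=\sum_{k=0}^d(y_k^2-k^2)$.

Only $y_{k-1}$ and $y_k$ depend on $\theta_k$, and their sum $\sigma_k$ does not. The identity
$$y_{k-1}^3+y_k^3=\tfrac32\sigma_k(y_{k-1}^2+y_k^2)-\tfrac12\sigma_k^3$$
then shows that $\mathcal I+3\sigma_k\gamma_0$ does not depend on $\theta_k$. Put
$$P_k=\frac{(\mathcal I+3\sigma_k\gamma_0)\phi_k}{3d(d-1)},\qquad P_0=\frac{\mathcal I\phi_0+3\sum_{k=1}^d\sigma_k\gamma_k\phi_k}{3d(d-1)}.$$
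The BAR for $\phi$ gives $r_P=0$, and all components vanish at the origin.

At $\theta=s\mathbf 1$ we have $\mathcal I=3ds(s+d)$, $\sigma_d=s+2d-1$, $\gamma_d=-s$, and $\gamma_k=0$ for $1\le k<d$. Hence
$$P_0(s\mathbf 1)=-\frac{s(s+d)(s+d-1)}{d(d-1)}\,\phi_S(s)=-s\prod_{j=1}^{d-2}\frac j{j+s}.$$
The tail transform therefore gains $\lambda\prod_{j\le d-2}j/(j+s)$. This product is the transform of the probability density $(d-2)e^{-t}(1-e^{-t})^{d-3}$. ∎

*Proof of Theorem 3(iii).* The RBM spends zero time on the boundary, and its regulators do not charge the intersection of two faces (Reiman and Williams, 1988). At real points we therefore have $\phi_k>0$, and $\partial_j\phi_k<0$ for $j\ne k$. On a compact set, these strict inequalities persist for $\phi+\lambda P$ when $\lambda$ is small.

Choose $n$ with $|P_k|\le C\rho^n$ on $\Theta_\rho$ for all $k$ and $\rho$. Then $\phi+\rho^{-n}P$ is $(\rho,M)$-admissible with $M$ independent of $\rho$, and its residual is zero. At a fixed $\vartheta\in\mathbb R_+^d$ with $P_0(\vartheta)\ne0$, the left side of (4) equals $|P_0(\vartheta)|\rho^{-n}$. ∎
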